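# A short proof of the splitting bounds for decision trees in stationary data streams

Claude

*Autonomous unpublished manuscript*

***Abstract*—An online decision tree splits a node once the best attribute leads by more than a confidence bound. Jaworski, Duda and Rutkowski showed that for the Gini gain the bound $\sqrt{8\ln(1/\delta)/n}$ suffices, whatever the number of classes. Existing proofs follow, case by case, how the class counts react to the replacement of one data element. In this paper that calculation is eliminated. The impurity of a split is the smallest average loss of a predictor, so it is enough to keep the predictor fixed while the element is replaced. This gives the theorem with its original constant and hypotheses. The same argument proves the companion theorem for the misclassification error, closing a gap in its published proof, and covers multiway splits and optimized thresholds.**

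***Index Terms*—Data stream, decision trees, Gini index, bounded differences, splitting criterion**

## I. Introduction

A decision tree learned from a data stream must choose each splitting attribute after seeing only a finite sample. Let $S=(s_1,\ldots,s_n)$ be the sample collected in a node. Each element $s_t=(x_t,y_t)$ consists of a vector $x_t$ of $D$ attribute values and a class $y_t\in\{1,\ldots,K\}$. For a nonempty subsample $T$ with $n(T)$ elements, let $p(T)$ be its vector of class frequencies. The misclassification error and the Gini index of $T$ are

$$g^M(T)=1-\max_k p_k(T),\qquad g^G(T)=1-\|p(T)\|^2, \tag{1}$$

where $\|\cdot\|$ is the Euclidean norm. Below, $g$ stands for either of them.

The $i$-th attribute sends an element to a branch $v_i(x)\in\{1,\ldots,V\}$ by a fixed rule, and so divides $S$ into subsamples $S_{i,1},\ldots,S_{i,V}$. Binary trees correspond to $V=2$. The weighted impurity and the gain of this split are

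$$w_i(S)=\sum_{v=1}^{V}\frac{n(S_{i,v})}{n}\,g(S_{i,v}),\qquad \Delta g_i(S)=g(S)-w_i(S), \tag{2}$$

with empty branches contributing zero. The question is how large $\Delta g_i(S)-\Delta g_j(S)$ must be before its sign can be trusted.

In [1] this question was approached with Hoeffding's inequality [2]. However, gains are not sums of independent variables, and in [3] McDiarmid's inequality [4] was used instead. That inequality requires a bound on the effect of replacing one data element, and obtaining this bound is the substance of the problem. In [5] the two-class case was treated by writing the weighted Gini index as a sum of harmonic means. The main theorem of Jaworski, Duda and Rutkowski [6, Theorem 2] states that for any $K$ the Gini gain admits the bound

$$\epsilon=\sqrt{\frac{8\ln(1/\delta)}{n}}. \tag{3}$$

Its proof lists the ways in which a replacement can alter the branch sizes and class counts, and omits the algebra needed in each case. The recent analysis in [7] also distinguishes replacements within a branch from replacements across branches, and handles the latter by direct expansion. Related sensitivity estimates appear in the literature on differential privacy [8], [9].

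The proof given here joins two known ideas. The first is that an impurity is a minimal loss, which goes back to CART [10] (see also [9], [11]). The second is that an optimum of averages of bounded functions has bounded differences, a standard step in learning theory [12]. The closest work in spirit is [13], where the two-class Gini index is rewritten as a squared loss to bound the effect of moving a threshold. To the best of my knowledge, the two ideas have not previously been combined to prove (3). The contributions are the following:

- Theorem 2 of [6] is proved at full strength, with no case distinction and without computing how any count or frequency changes.
- The same proof gives Theorem 1 of [6], on the misclassification error. It avoids an independence assumption which is made there and fails in general (Remark 1).
- As by-products, both theorems are extended to multiway splits and optimized thresholds, and the bias term $8/\sqrt n$ in the type-II criterion of [6] is lowered to $2/n$.

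Section II contains the whole proof, including the classical concentration inequality it uses. Section III derives splitting criteria and is not needed for the theorem. Conclusions are drawn in Section IV.

## II. New proof of the bounds

For each impurity measure we first exhibit a loss $\ell(a,y)\in[0,B]$, paid for the prediction $a$ when the class is $y$, such that

$$n(T)\,g(T)=\min_a\sum_{(x,y)\in T}\ell(a,y). \tag{4}$$

### A. Misclassification error

Let $a$ be a class, and let $\ell(a,y)$ be $1$ if $a\ne y$ and $0$ otherwise. A majority class makes the fewest mistakes, so (4) holds with $B=1$.

### B. Gini index

Let $a$ be a probability vector, let $e_y$ be the $y$-th unit vector, and put

$$\ell(a,y)=\|e_y-a\|^2=1-2a_y+\|a\|^2\in[0,2].$$

With $p=p(T)$, the average of this loss over $T$ equals

$$1-2\langle a,p\rangle+\|a\|^2=g^G(T)+\|a-p\|^2 .$$

It is smallest at $a=p$, so (4) holds with $B=2$.

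### C. A common bound for both measures

The only probabilistic tool is McDiarmid's inequality. Its standard proof [2], [4] is included for completeness.

**Lemma 1.** *Let $s_1,\ldots,s_n$ be independent. Let $f=f(s_1,\ldots,s_n)$ be a bounded measurable function which changes by at most $c>0$ when any one argument is replaced. Then, for all real $\lambda$ and all $\epsilon>0$,*

$$E\,e^{\lambda(f-Ef)}\le e^{n\lambda^2c^2/8},\qquad \Pr(f-Ef>\epsilon)\le e^{-2\epsilon^2/(nc^2)}. \tag{5}$$

*Proof:* Let $X$ have mean zero and lie in an interval of length $c$, and put $\psi(\lambda)=\ln Ee^{\lambda X}$. Then $\psi(0)=\psi'(0)=0$. Moreover, $\psi''(\lambda)$ is the variance of $X$ under the law reweighted by $e^{\lambda X}$, so it is at most $c^2/4$. Hence $Ee^{\lambda X}\le e^{\lambda^2c^2/8}$.

Let $\bar f$ be the mean of $f$ over $s_n$. Applying this bound to $X=f-\bar f$, with $s_1,\ldots,s_{n-1}$ held fixed, gives $Ee^{\lambda f}\le e^{\lambda^2c^2/8}Ee^{\lambda\bar f}$. The function $\bar f$ has the same mean as $f$ and satisfies the hypothesis with $n-1$ arguments. Repeating the step $n$ times proves the first inequality. The second follows from Markov's inequality with $\lambda=4\epsilon/(nc^2)$. ∎

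Both theorems of [6] can now be proved together.

**Theorem 1** (Bounds for the misclassification error and the Gini index [6, Theorems 1 and 2])**.** *Let the elements of $S$ be independent, let $\delta\in(0,1)$, and put*

$$\epsilon=B\sqrt{\frac{2\ln(1/\delta)}{n}}, \tag{6}$$

*where $B=1$ for the misclassification error and $B=2$ for the Gini index. For any attributes $i$ and $j$, the difference $f(S)=\Delta g_i(S)-\Delta g_j(S)$ satisfies*

$$\Pr\big(f(S)-E[f(S)]>\epsilon\big)\le\delta. \tag{7}$$

*Consequently, the following implication holds with probability at least $1-\delta$:*

$$\Delta g_i(S)-\Delta g_j(S)>\epsilon\quad\Longrightarrow\quad E[\Delta g_i(S)]>E[\Delta g_j(S)]. \tag{8}$$

*Proof:* Let $h$ range over all assignments of a prediction $h(v)$ to each branch $v$. Summing (4) over the branches gives

$$w_i(S)=\min_h\frac1n\sum_{t=1}^{n}\ell\big(h(v_i(x_t)),y_t\big). \tag{9}$$

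Let $S'$ differ from $S$ in one element. Take an $h$ which is optimal for $S$ and use it on $S'$. Only one term of the sum changes, and by at most $B$, so

$$w_i(S')\le w_i(S)+\frac Bn. \tag{10}$$

The same holds with $S$ and $S'$ exchanged, and with $j$ in place of $i$. Thus $f=w_j-w_i$ satisfies Lemma 1 with $c=2B/n$, and the probability in (7) is at most $e^{-n\epsilon^2/(2B^2)}=\delta$. Outside the event in (7), $f(S)>\epsilon$ forces $E[f(S)]>0$, which is (8). ∎

For $B=2$, bound (6) is exactly (3). The number of classes is arbitrary, and the elements need not be identically distributed.

*Remark 1:* For the misclassification error, the proof in [6] applies Hoeffding's inequality to the indicators of correct classification. These indicators depend on majority classes computed from $S$, so they need not be independent. For example, take two elements in one branch with independent, uniformly random binary labels, and resolve ties in favor of class 1. Each element is misclassified with probability $1/4$, but they are never both misclassified. The minimum in (9) accounts for this dependence, and the constant claimed in [6] remains valid.

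*Remark 2:* For a numerical attribute, the threshold is usually chosen to maximize the gain on $S$. The minimum in (9) then runs over the threshold as well as over $h$. Keeping both fixed gives (10) again, so Theorem 1 holds for the optimized gains with the same $\epsilon$.

*Remark 3:* Since $g(S)$ is the weighted impurity of a split with one branch, (10) applies to it too. Hence a single Gini gain changes by at most $4/n$, which is the upper bound in [7, Theorem 5.1].

## III. Splitting criteria

In the terminology of [6], a type-I criterion selects an attribute with the largest expected gain. A type-II criterion selects one with the largest gain on the infinite stream. Let $D\ge2$, and let $i_{max}$ and $i_{max2}$ be the attributes ranked first and second by their gains on $S$. As in [6], the sample size $n$ is fixed.

### A. Type-I criterion

**Corollary 1** (Type-I criterion for both impurity measures)**.** *Under the assumptions of Theorem 1, the following holds with probability at least $1-\delta\sqrt{D-1}$. If*

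$$\Delta g_{i_{max}}(S)-\Delta g_{i_{max2}}(S)>\epsilon,$$

*then $i_{max}$ maximizes $E[\Delta g_i(S)]$.*

*Proof:* Fix an attribute $j$. Put $X_i=E[w_i(S)]-w_i(S)$ and $Z=\max_{i\ne j}(X_i-X_j)$. By the Cauchy–Schwarz inequality and Lemma 1 with $c=B/n$, for $\lambda>0$,

$$Ee^{\lambda Z}\le\Big(\sum_{i\ne j}Ee^{2\lambda X_i}\Big)^{1/2}\big(Ee^{-2\lambda X_j}\big)^{1/2}\le\sqrt{D-1}\;e^{\lambda^2B^2/(2n)}.$$

Markov's inequality with $\lambda=n\epsilon/B^2$ shows that $Z\le\epsilon$ with probability at least $1-\delta\sqrt{D-1}$. On this event,

$$\Delta g_i(S)-\Delta g_j(S)\le E[\Delta g_i(S)-\Delta g_j(S)]+\epsilon\quad\text{for all } i\ne j. \tag{11}$$

Choose $j$ to maximize the expected gain. The right-hand side is then at most $\epsilon$, so no attribute other than $j$ can lead by more than $\epsilon$. ∎

*Remark 4:* The corollaries in [6] state the confidence level $(1-\delta)^{D-1}$. This product does not follow formally from the two-attribute theorems, because all comparisons share one sample. The level in Corollary 1 equals it for $D=2$. With $m=D-1$, it is at least as high whenever $\delta\le(\sqrt m-1)/m$, since then

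$$1-\delta\sqrt m\ge\frac1{1+m\delta}\ge(1-\delta)^m.$$

This range contains the parameters of all experiments in [6], namely $D\in\{30,41,54\}$ and $\delta\le0.1$. The product form is not claimed here in the remaining cases.

### B. Type-II criterion

Suppose now that the elements are also identically distributed. For the $i$-th attribute, let $\pi_v$ be the probability of branch $v$, and let $\gamma_v\in[0,1]$ be the Gini index of the class distribution in that branch. Branches of probability zero are ignored. On the infinite stream the weighted Gini index is $w_i^\infty=\sum_v\pi_v\gamma_v$, and maximizing the gain means minimizing $w_i^\infty$. The proof below uses the known expectation of the empirical Gini index [14], [15].

**Corollary 2** (Type-II criterion for the Gini index)**.** *For independent, identically distributed elements, the following holds with probability at least $1-\delta\sqrt{D-1}$. If*

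$$\Delta g^G_{i_{max}}(S)-\Delta g^G_{i_{max2}}(S)>\sqrt{\frac{8\ln(1/\delta)}{n}}+\frac Vn, \tag{12}$$

*then $i_{max}$ maximizes the Gini gain on the infinite stream.*

*Proof:* Fix $i$, condition on the branches taken by all elements, and let $N_v=n(S_{i,v})$. If $N_v>0$, then $g^G(S_{i,v})$ is the fraction of the $N_v^2$ ordered pairs in the branch whose classes differ. Its conditional mean is therefore $\gamma_v(N_v-1)/N_v$. Since $E[N_v]=n\pi_v$, it follows that

$$w_i^\infty-E[w_i(S)]=\frac1n\sum_v\gamma_v\Pr(N_v>0)\in\Big[0,\frac Vn\Big].$$

Let $j$ minimize $w_j^\infty$. Then $E[w_j(S)-w_i(S)]\le V/n$ for every $i$, so the right-hand side of (11) is at most $\epsilon+V/n$. Whenever (11) holds, condition (12) therefore forces $i_{max}=j$. ∎

## IV. Conclusions

The two theorems of [6] have a common source: the weighted impurity of a split is a minimum of averages of a bounded loss. Once this is written down, the effect of replacing one data element is bounded in a single step. The constants $\sqrt2$ and $\sqrt8$ reflect the ranges $1$ and $2$ of the zero-one loss and the squared loss. The proof applies unchanged to any impurity measure of the form (4) with a bounded loss.
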